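# Short proofs of the stability theorems for the multi-source Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the stability theorems of Cuong, Wen, Yao and Yen for the weighted Euclidean Weber problem with $k$ facilities. The optimal value function is globally Lipschitz. The global solution map is upper semicontinuous exactly at the data containing at least $k$ distinct points. The local solution map is inner semicontinuous at every local solution in which no facility is a demand point and no nonempty attraction set is collinear. An example shows that the first of these two conditions cannot be omitted. The three theorems follow from one known Lipschitz estimate, applied to three different sets.

*2020 Mathematics Subject Classification.* 90B85, 90C26, 90C31.

*Key words and phrases.* Multi-source Weber problem, optimal value function, solution map, upper semicontinuity, inner semicontinuity.

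## 1. Introduction

Suppose that finitely many weighted demand points in $\mathbb R^n$ are to be served by $k$ facilities, each point using a nearest one. The *multi-source Weber problem* asks for locations that minimize the total weighted distance. For $k=1$ it is the convex Fermat–Weber problem; see Weiszfeld [13] and Kuhn [10, 11]. For the nonconvex case $k\ge2$, see Cooper [3] and Brimberg and Mladenović [2]. Its global and local solutions are analyzed in [4] and [5], respectively.

Cuong, Wen, Yao and Yen [6] proved three stability theorems, all for pairwise distinct demand points. The optimal value is locally Lipschitz [6, Theorem 3.1], and the global solution map is upper semicontinuous [6, Theorem 4.1]. Under three further conditions, the local solution map is inner semicontinuous [6, Theorem 5.1]. The last theorem requires the most work. Its proof uses both the necessary and the sufficient optimality conditions of [5], together with uniqueness and stability results for the single-source problem, the latter resting on [4].

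More recently, Hai, Long, Nam and Yen [9] treated unweighted problems with gauge distances. They proved that the optimal value is globally Lipschitz (see also [7]), and they obtained upper semicontinuity for distinct data from explicit bounds on the solutions. They also proved inner semicontinuity at *strict* local solutions [9, Theorem 5.2] and gave a further criterion based on strict convexity. The result on strict solutions does not by itself yield [6, Theorem 5.1], which does not assume strictness and allows unused facilities. Long, Nam, Tai and Tammer [12] studied existence and stability for set-valued targets.

Our aim is to prove all three theorems of [6], under weaker assumptions, without quoting any result on location problems. The infimum of the objective function over an arbitrary fixed set is Lipschitz in the data. Hence a strict inequality between two such infima survives small perturbations, and each semicontinuity theorem reduces to one strict inequality for the *unperturbed* problem. For global solutions, that inequality comes from a pigeonhole argument. For local solutions, it comes from Fermat's rule and the Cauchy–Schwarz inequality. No optimality theory from [4, 5], strict convexity lemma, or stability theorem for the single-source problem is needed.

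The individual ideas have precedents.

- The Lipschitz estimate is the argument of [9, Theorem 3.3], with weights. We claim no simplification of that already minimal proof; our contribution concerns the two semicontinuity theorems.
- Relocating an unused facility is a standard device [2, 8, 9, 12]. A related compactness criterion is [12, Theorem 4.5].
- The absence of ties at the local solutions considered in [6] is part of [5, Theorem 3.5]. Our proof of it follows an idea familiar from quantization theory; compare [8, Theorem 4.2].
- The Cauchy–Schwarz bound is the classical duality bound for the Fermat problem [10].
- Trapping a minimizer inside a small neighborhood is standard and is used in [9, Theorem 5.2].

Section 2 fixes the notation. Sections 3, 4 and 5 treat the optimal value, the global solutions and the local solutions, in that order. Section 6 relates the results to the two questions posed in [6].

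## 2. Preliminaries

All norms are Euclidean. The open and closed balls with center $y$ and radius $\rho$ are written $B(y,\rho)$ and $\bar B(y,\rho)$.

### 2.1. The multi-source Weber problem

Fix integers $1\le k\le m$ and positive weights $s_1,\dots,s_m$. Let $I=\{1,\dots,m\}$ and $J=\{1,\dots,k\}$. For demand points $a=(a^1,\dots,a^m)\in\mathbb R^{nm}$, not necessarily distinct, consider the problem

$$
\min\Big\{f(x,a):=\sum_{i\in I}s_i\min_{j\in J}\|x^j-a^i\|\ \Big|\ x=(x^1,\dots,x^k)\in\mathbb R^{nk}\Big\}.\tag{2.1}
$$

The function $f$ is continuous and nonnegative. We write $v(a)$ for the infimum of $f(\cdot,a)$, $\mathbf S(a)$ for the set of its global minimizers, and $\mathbf S_1(a)$ for the set of its local minimizers. For a nonempty set $C\subset\mathbb R^{nk}$, put

$$
v_C(a)=\inf_{x\in C}f(x,a).
$$

**Definition 2.1** (see [6])**.** Let $A=\{a^1,\dots,a^m\}$ and $x\in\mathbb R^{nk}$. The *attraction set* of the facility $x^j$ is

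$$
A[x^j]=\big\{a^i\in A \ \big|\ \|x^j-a^i\|=\min_{q\in J}\|x^q-a^i\|\big\}.
$$

The facility is *attractive* if this set is nonempty. For data $\bar a$ we write $\bar A$ and $\bar A[x^j]$.

### 2.2. Continuity properties of multifunctions

**Definition 2.2** (see [1, 6])**.** Let $F:\mathbb R^{nm}\rightrightarrows\mathbb R^{nk}$ be a multifunction.

(a) $F$ is *upper semicontinuous* at $\bar a$ if every open set containing $F(\bar a)$ contains $F(a)$ for all $a$ near $\bar a$.

(b) $F$ is *inner semicontinuous* at $(\bar a,\bar x)$, where $\bar x\in F(\bar a)$, if every neighborhood of $\bar x$ meets $F(a)$ for all $a$ near $\bar a$.

## 3. Lipschitz continuity of the function $v(\cdot)$

**Theorem 3.1.** *For every nonempty set $C\subset\mathbb R^{nk}$, the function $v_C$ is Lipschitz on $\mathbb R^{nm}$ with constant $L=\big(\sum_{i\in I}s_i^2\big)^{1/2}$. In particular, so is $v=v_{\mathbb R^{nk}}$.*

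*Proof.* The triangle and Cauchy–Schwarz inequalities give, for all $x$, $a$ and $b$,

$$
f(x,a)\le f(x,b)+\sum_{i\in I}s_i\|a^i-b^i\|\le f(x,b)+L\|a-b\|.
$$

Take the infimum over $x\in C$, then interchange $a$ and $b$. $\square$

Since $L\le\sum_i s_i\le\sqrt{2(km+1)}\sum_i s_i$, this contains Theorems 3.1 and 3.2 of [6], including their constants.

## 4. Upper semicontinuity of the map $\mathbf S(\cdot)$

**Theorem 4.1.** *If $\bar A$ contains at least $k$ distinct points, then $\mathbf S$ is upper semicontinuous at $\bar a$.*

*Proof.* Let $s=\min_i s_i$. Choose $k$ pairwise disjoint open balls of a common radius $\delta>0$, centered at points of $\bar A$.

**Claim 1.** *The set $K=\{x\mid f(x,\bar a)\le v(\bar a)+s\delta/2\}$ is compact.*

Suppose that a facility $x^j$ of some $x\in\mathbb R^{nk}$ is not attractive. One of the $k$ balls, say $B(\bar a^p,\delta)$, contains none of the other $k-1$ facilities, so the $p$-th term of $f(x,\bar a)$ is at least $s\delta$. Moving $x^j$ to $\bar a^p$ makes this term zero and increases no other term. Hence $f(x,\bar a)\ge v(\bar a)+s\delta$, and $x\notin K$.

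Thus every facility of a point $x\in K$ is attractive, and so lies within distance $f(x,\bar a)/s\le v(\bar a)/s+\delta/2$ of $\bar A$. The closed set $K$ is therefore bounded, which proves the claim.

Now let $V\supset\mathbf S(\bar a)$ be open, and let $C=\mathbb R^{nk}\setminus V$, which we may assume nonempty. The continuous function $f(\cdot,\bar a)$ exceeds $v(\bar a)$ on the compact set $C\cap K$, and it exceeds $v(\bar a)+s\delta/2$ outside $K$. Hence $v_C(\bar a)>v(\bar a)$. By Theorem 3.1, $v_C(a)>v(a)$ for all $a$ near $\bar a$. For these $a$ we have $\mathbf S(a)\subset V$. $\square$

The assumption holds if the demand points are pairwise distinct, because $k\le m$. It also holds whenever $k=1$. So Theorem 4.1 contains Theorems 4.1 and 4.4 of [6].

Claim 1 also shows that the infimum $v(\bar a)$ is attained. If $\bar A$ has fewer than $k$ points, the infimum equals $0$ and is attained by putting a facility at each of them. In that case upper semicontinuity always fails.

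**Proposition 4.2.** *If $\bar A=\{b^1,\dots,b^r\}$ with $r<k$, then $\mathbf S$ is not upper semicontinuous at $\bar a$.*

*Proof.* Since $v(\bar a)=0$, the open set $V=\{x\mid \|x\|\,f(x,\bar a)<1\}$ contains $\mathbf S(\bar a)$. Take any nonzero $t\in\mathbb R^n$ so small that no $b^q+t$ belongs to $\bar A$, and put $a_t=(\bar a^1+t,\dots,\bar a^m+t)$. For every $y\in\mathbb R^n$, the point

$$
x_y=(b^1+t,\dots,b^r+t,y,\dots,y)
$$

belongs to $\mathbf S(a_t)$. For large $\|y\|$, the value $f(x_y,\bar a)$ is positive and independent of $y$. Hence $x_y\notin V$ when $\|y\|$ is large enough, and so $\mathbf S(a_t)\not\subset V$. $\square$

## 5. Inner semicontinuity of the map $\mathbf S_1(\cdot)$

Conditions (a) and (b) below are conditions (ii) and (iii) of [6, Theorem 5.1]. That theorem also requires distinct demand points and distinct facilities, which we do not assume.

**Theorem 5.1.** *Let $\bar x\in\mathbf S_1(\bar a)$ and $J_1=\{j\in J\mid\bar A[\bar x^j]\ne\emptyset\}$. Suppose that*

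(a) *$\bar x^j\notin\bar A$ for all $j\in J$;*

(b) *for each $j\in J_1$, the set $\bar A[\bar x^j]$ is not contained in a line.*

*Then $\mathbf S_1$ is inner semicontinuous at $(\bar a,\bar x)$.*

*Proof.* For a map $\sigma:I\to J$, put

$$
f_\sigma(x,a)=\sum_{i\in I}s_i\|x^{\sigma(i)}-a^i\|\ \ge\ f(x,a).
$$

Choose $\sigma$ so that $\bar x^{\sigma(i)}$ is a facility nearest to $\bar a^i$ for every $i$. Then $f_\sigma(\bar x,\bar a)=f(\bar x,\bar a)$, so $\bar x$ is also a local minimizer of $f_\sigma(\cdot,\bar a)$. By (a), this function is differentiable at $\bar x$, and Fermat's rule gives

$$
\sum_{i:\,\sigma(i)=j}s_iu_{ij}=0\quad(j\in J),\qquad\text{where }\ u_{ij}=\frac{\bar x^j-\bar a^i}{\|\bar x^j-\bar a^i\|}.\tag{5.1}
$$

**Claim 2.** *Each $\bar a^i$ has only one nearest facility index.*

Suppose that $\bar x^q$, with $q\ne\sigma(p)$, were also nearest to $\bar a^p$. Then (5.1) would remain true after changing $\sigma(p)$ to $q$. But this change adds the single nonzero vector $s_pu_{pq}$ to the sum with $j=q$, a contradiction.

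By Claim 2, $\bar A[\bar x^j]=\{\bar a^i\mid\sigma(i)=j\}$ for all $j$, and $J_1=\sigma(I)$. By Claim 2 and continuity, $f=f_\sigma$ near $(\bar x,\bar a)$.

**Claim 3.** *If $x^j\ne\bar x^j$ for some $j\in J_1$, then $f_\sigma(x,\bar a)>f(\bar x,\bar a)$.*

Write $u_i=u_{i\sigma(i)}$. The Cauchy–Schwarz inequality and (5.1) give

$$
f_\sigma(x,\bar a)\ \ge\ \sum_{i\in I}s_i\langle u_i,x^{\sigma(i)}-\bar a^i\rangle\ =\ \sum_{i\in I}s_i\langle u_i,\bar x^{\sigma(i)}-\bar a^i\rangle\ =\ f(\bar x,\bar a).
$$

If equality held, then for each $i$ with $\sigma(i)=j$ the line $\bar a^i+\mathbb Ru_i$ would contain both $x^j$ and $\bar x^j$. The whole set $\bar A[\bar x^j]$ would then lie on the line through these two points, contrary to (b). This proves the claim.

Let $\varepsilon>0$ be so small that $f(\cdot,a)=f_\sigma(\cdot,a)$ on $Q=\prod_{j\in J}\bar B(\bar x^j,\varepsilon)$ for all $a$ near $\bar a$. Consider the nonempty compact set

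$$
C=\{x\in Q\mid\|x^j-\bar x^j\|=\varepsilon\text{ for some }j\in J_1\}.
$$

Claim 3 gives $v_C(\bar a)>v_Q(\bar a)$. By Theorem 3.1, $v_C(a)>v_Q(a)$ for all $a$ near $\bar a$.

For such $a$, take a minimizer $x$ of $f(\cdot,a)$ on $Q$; then $x\notin C$. Since $f_\sigma$ does not involve the components with $j\notin J_1$, we may reset these components to $\bar x^j$ without changing the value. The resulting minimizer lies in the interior of $Q$, so it belongs to $\mathbf S_1(a)$. As $\varepsilon$ can be arbitrarily small, the theorem follows. $\square$

The rest of this section is not needed for the proofs above. It shows that (a) cannot be deleted, even when all the other assumptions of [6, Theorem 5.1] hold.

We use a classical test (see [11]). Let $g(y)=\sum_i s_i\|y-a^i\|$, where the sum runs over a cluster of distinct points containing $a^p$. Define the *pull* at $a^p$ by

$$
R_p=\sum_{i\ne p}s_i\frac{a^i-a^p}{\|a^i-a^p\|},
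$$

the sum again being taken within the cluster. The Cauchy–Schwarz inequality gives $g(y)\ge g(a^p)+(s_p-\|R_p\|)\|y-a^p\|$. So $a^p$ minimizes $g$ if $\|R_p\|\le s_p$, and it is the only minimizer if $\|R_p\|<s_p$.

**Example 5.2.** Let $n=k=2$, $m=6$, $(s_1,\dots,s_6)=(1,2,1,1,3,1)$, and

$$
\bar a^1=(0,0),\quad \bar a^2=(1,0),\quad \bar a^3=(-1,0),\quad \bar a^4=(-3,4),\quad \bar a^5=(-6,8),\quad \bar a^6=(-6,9).
$$

Take $\bar x=(\bar a^1,\bar a^5)$. The attraction sets are $\{\bar a^1,\bar a^2,\bar a^3,\bar a^4\}$ and $\{\bar a^4,\bar a^5,\bar a^6\}$, and neither is collinear. Only $\bar a^4$ is equidistant from the two facilities. Hence $f=\min\{f_\sigma,f_\tau\}$ near $(\bar x,\bar a)$, where $\sigma$ has the clusters $\{1,2,3,4\},\{5,6\}$ and $\tau$ has the clusters $\{1,2,3\},\{4,5,6\}$. At $\bar a$, the pulls satisfy

$$
\begin{aligned}
\sigma:&\quad \|R_1\|=\|(2/5,4/5)\|<1=s_1, &&\|R_5\|=1<s_5,\\
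\tau:&\quad \|R_1\|=1=s_1, &&\|R_5\|\le2<s_5.
\end{aligned}
$$

So $\bar x$ minimizes both $f_\sigma(\cdot,\bar a)$ and $f_\tau(\cdot,\bar a)$, and therefore $\bar x\in\mathbf S_1(\bar a)$.

For small $t>0$, obtain $a_t$ from $\bar a$ by replacing $\bar a^3$ with $(-1,t)$ and $\bar a^4$ with $(1+t)\bar a^4$. Fix an open neighborhood $V$ of $\bar x$ on which $\|x^1\|<1/2$ and $f(\cdot,a_t)=\min\{f_\sigma(\cdot,a_t),f_\tau(\cdot,a_t)\}$ for all small $t$.

Suppose that $x\in V\cap\mathbf S_1(a_t)$. One of the convex functions $f_\sigma(\cdot,a_t)$ and $f_\tau(\cdot,a_t)$ agrees with $f(\cdot,a_t)$ at $x$. Then $x$ is a local, hence global, minimizer of that function.

- Suppose it is $f_\tau$. The pull at $\bar a^2$ is a sum of two nonparallel unit vectors, so $\|R_2\|<2=s_2$. Thus $x^1=\bar a^2$, contrary to $\|x^1\|<1/2$.
- Suppose it is $f_\sigma$. The two strict inequalities for $\sigma$ persist for small $t$, so $x=\bar x$. But the fourth demand point is now strictly nearer to $\bar x^2$ than to $\bar x^1$. Hence $f(\bar x,a_t)<f_\sigma(\bar x,a_t)$, a contradiction.

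Therefore $V\cap\mathbf S_1(a_t)=\emptyset$ for all small $t>0$, and $\mathbf S_1$ is not inner semicontinuous at $(\bar a,\bar x)$.

## 6. Conclusions

The three stability theorems of [6] follow from the Lipschitz continuity of $v_C$. The set $C$ is, in turn, the whole space, the complement of a neighborhood of the solution set, and part of the boundary of a product of balls.

The results also answer the two questions at the end of [6].

- **(Q1)** Pairwise distinctness of the demand points is unnecessary for Lipschitz continuity, as [9] showed in the unweighted case. It is also unnecessary in the inner semicontinuity theorem. For upper semicontinuity it can be weakened to the presence of $k$ distinct points, and no further.
- **(Q2)** The assumption that no facility is a demand point cannot be removed from the inner semicontinuity theorem, by Example 5.2.

We have not characterized the points of inner semicontinuity at which some facility coincides with a demand point.
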